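# Minimizing the ratio of indefinite quadratic functions over an ellipsoid with doubly logarithmically many eigenvalue computations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem (RQ) of minimizing a ratio of two indefinite quadratic functions of $n$ variables over a possibly degenerate ellipsoid. Beck and Teboulle proved that a fixed point scheme needs $O(\sqrt{\ln\varepsilon^{-1}})$ iterations, under attainment and nondegeneracy conditions and with data-dependent constants. We keep only their definiteness assumption on the denominator. In exact arithmetic, a new method reaches relative accuracy $\varepsilon$ after $O(\ln n\,\ln\ln\varepsilon^{-1})$ eigenvalue computations of order at most $n+2$, and the constant is absolute. If an eigenvalue computation of order $p$ is charged $p^3$, a recursive variant needs work $O(n^3\ln\ln\varepsilon^{-1}\ln\ln\ln\varepsilon^{-1})$. The fixed point scheme admits no such uniform bound, and the factor $\ln\ln\varepsilon^{-1}$ is necessary in an algebraic model of computation.

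**Keywords** Quadratic fractional programming · Regularized total least squares · Eigenvalue optimization · Prune and search · Complexity analysis

**Mathematics Subject Classification** 90C32 · 90C22 · 90C60 · 65F15

## 1 Introduction

An exact convex reformulation shows that a nonconvex problem is tractable, but it does not tell how fast the problem can be solved. The trust region subproblem illustrates the difference. Its semidefinite reformulation gives a cost proportional to $\ln\varepsilon^{-1}$, whereas Ye [20] solved it in $O(n^3\ln\ln\varepsilon^{-1})$ operations.

This paper seeks a bound of the second kind for

$$\text{(RQ)}\qquad f^*=\inf\Big\{f(x)\equiv\frac{f_1(x)}{f_2(x)}:\ \|Lx\|^2\le\rho,\ x\in\mathbb R^n\Big\}.$$

Here $f_i(x)=x^TA_ix+2b_i^Tx+c_i$ with $A_i$ symmetric, $L$ has at most $n$ rows, and $\rho>0$. Our only hypothesis is the standing assumption of [3].

**Assumption 1** For some $\eta\ge0$,
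$$\begin{pmatrix}A_2&b_2\\ b_2^T&c_2\end{pmatrix}+\eta\begin{pmatrix}L^TL&0\\0&-\rho\end{pmatrix}\succ0 .$$

### 1.1 Motivation

The main application is regularized total least squares, where $f_1$ is a squared residual and $f_2(x)=1+\|x\|^2$. Beck, Ben-Tal and Teboulle [2] solved it globally by bisection with effort $O(n^3\ln\varepsilon^{-1})$. Sima, Van Huffel and Golub [15] used the Dinkelbach [6] iteration

$$x_{i+1}\in\operatorname{argmin}\{f_1(x)-f(x_i)f_2(x):\ \|Lx\|^2\le\rho\},\tag{1.1}$$

solving a quadratic eigenvalue problem at each step; see also [9].

Beck and Teboulle [3] gave an exact semidefinite reformulation of (RQ) under a condition that ensures attainment. That condition was later removed [12,19]. They also proved [3, Theorem 5] that (1.1) reaches accuracy $\varepsilon$ within $C'+C''\sqrt{\ln\varepsilon^{-1}}$ iterations. This theorem needs the attainment condition and a positive definite Hessian of the Lagrangian at the solution. Its constants depend on the data.

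Faster rates are known under regularity conditions, both for variants of (1.1) [5,18] and for the related two-dimensional eigenvalue problem [8,10]. Without smoothness there is an obstacle. Scheme (1.1) is Newton's method for a concave scalar equation. Wang, Chen and Xia [18] showed that, for such equations with slopes in a fixed range, the best worst-case error after $N$ first-order queries is $\exp(-N\ln N+O(N))$. Black-box methods therefore need on the order of $\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$ queries.

Elimination avoids this obstacle at the price of squaring the dimension. It leads to an eigenvalue problem of order $\Theta(n^2)$ [13], or to a polynomial of that degree, whose roots can be approximated with doubly logarithmic dependence on $\varepsilon$ [14].

### 1.2 Main contributions

Let $\bar f$ be the supremum of $f$ over the feasible set; it is finite under Assumption 1. A feasible $x$ is an *$\varepsilon$-solution* if
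$$f(x)-f^*\le\varepsilon(\bar f-f^*).$$
A *step of order $p$* consists of $O(p^3)$ arithmetic operations, square roots and comparisons, and the computation of the eigenvalues of one real matrix of order at most $p$. If the matrix is symmetric, an orthonormal eigenbasis is also returned. The *work* of the step is $p^3$. This is the order of cost of one iteration of (1.1) when $p=n+2$. As in the analysis of (1.1), all computations are exact.

Put $\Lambda(\varepsilon)=\ln\ln(16/\varepsilon)$. Under Assumption 1 we prove the following, with an absolute constant $C$.

- An $\varepsilon$-solution is found in at most $C\ln(n+2)\Lambda(\varepsilon)$ steps of order $n+2$, and the method converges quadratically on every instance (Theorem 1). Neither attainment nor nondegeneracy is needed, and no condition number enters the bound.
- A recursive variant needs work at most $Cn^3\Lambda(\varepsilon)\ln(2\Lambda(\varepsilon))$ (Theorem 2). This is Ye's bound for the trust region subproblem up to the last factor.

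Section 6 shows that (1.1) may need $\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$ iterations, so a different method is necessary. It also shows that the factor $\Lambda(\varepsilon)$ is unavoidable in an algebraic model, already for $n=2$.

The difficulty is that the dual slack matrix may have small eigenvalues on many different scales, and each scale can restart a Newton-type method. Our main tool (Lemma 5) is a matrix version of the pairing and median argument of Megiddo [11] and Dyer [7] for two-variable linear programs. It lets us pass a fixed fraction of the remaining scales at once. We also borrow the search over exponents from [20], the squaring of refinement factors from [1], and subspace projection from [8].

The constants are large and we do not analyze rounding errors, so the results concern complexity rather than numerical practice.

### 1.3 Notation

Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order, $\|\cdot\|$ is the Euclidean or spectral norm, and $|J|$ is the length of an interval. The *compression* of $M$ to a subspace with orthonormal basis $U$ is $U^TMU$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants that may change from line to line. We use the standard fact that, for symmetric $M,N$,

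$$\pm N\preceq M\ \Longrightarrow\ |x^TNy|\le\sqrt{x^TMx}\,\sqrt{y^TMy}.\tag{1.2}$$

## 2 Reduction to a one-parameter eigenvalue problem

The duality in this section is known; see [3,12,19] and [17, Theorem 6.3]. We give the proofs because we need a scaling that is free of condition numbers.

### 2.1 Normalized pairs

**Definition 1** A *normalized pair* of order $m$ consists of symmetric $m\times m$ matrices $A,B$ with $\|A\|,\|B\|\le1$, given together with unit vectors $u_\pm$ such that $u_\pm^TAu_\pm=0$ and $u_\pm^TBu_\pm=\pm1$.

For such a pair let
$$g(t)=\lambda_1(A+tB),\qquad I(\alpha)=\{t:g(t)\ge\alpha\},\qquad \Omega=\{v:\|v\|=1,\ v^TBv=0\}.$$
The function $g$ is concave and 1-Lipschitz, with $g(0)\ge-1$ and $g(t)\le-|t|$. Its maximum $\alpha^*\in[-1,0]$ is therefore attained, and we fix a maximizer $t^*$.

If $v$ is a unit eigenvector for $g(t)$, then
$$g(t')\le v^T(A+t'B)v=g(t)+(t'-t)v^TBv\quad\text{for all }t'.\tag{2.1}$$
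Hence the sign of $v^TBv$ tells on which side of $t$ the point $t^*$ lies. We call this test a *comparison*. If $v^TBv=0$, then $\alpha^*=g(t)$ is known exactly and our methods stop. We ignore this favorable event below.

A *bracket* of width $\delta$ is a pair $(\alpha,\delta)$ with $0<\alpha^*-\alpha\le\delta$. For instance, $(-2,2)$ is a bracket.

**Lemma 1** *For symmetric $M,N$, the interval $\{t:M+tN\succ0\}$ can be computed in $O(1)$ steps.*

*Proof* The set is empty unless $M$ is positive definite on $\ker N$. Taking a Schur complement, we may assume that $N$ is nonsingular, with $p$ positive eigenvalues. Suppose $M+t_0N\succ0$. Simultaneous diagonalization shows that the roots $t_1\le t_2\le\cdots$ of $\det(M+tN)$ are real and that exactly $p$ of them are below $t_0$. The interval is then $(t_p,t_{p+1})$, a missing endpoint being infinite. So it suffices to compute the eigenvalues of $-N^{-1}M$ and to test one point of this interval. □

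Thus $O(1)$ steps suffice to decide whether $\alpha<\alpha^*$, to compute $I(\alpha)$ in that case, and to bisect a bracket.

The next lemma is the rank-one decomposition of Sturm and Zhang [16].

**Lemma 2** *Let $v_1,v_2$ be unit vectors and $\omega\in[0,1]$, with $\omega v_1^TBv_1+(1-\omega)v_2^TBv_2=0$. In $O(1)$ steps one can write $\omega v_1v_1^T+(1-\omega)v_2v_2^T$ as a convex combination of at most two matrices $vv^T$ with $v\in\Omega$.*

*Proof* Put $p_1=\sqrt\omega\,v_1$, $p_2=\sqrt{1-\omega}\,v_2$, and
$$q_1=p_1\cos\theta+p_2\sin\theta,\qquad q_2=-p_1\sin\theta+p_2\cos\theta.$$
Then $q_1q_1^T+q_2q_2^T=p_1p_1^T+p_2p_2^T$. The values of $q_1^TBq_1$ at $\theta=0$ and $\theta=\pi/2$ are opposite, so solving a quadratic equation gives $q_1^TBq_1=0$. Then also $q_2^TBq_2=0$, and we normalize the nonzero $q_i$. □

**Lemma 3** *From a bracket $(\alpha,\delta)$ one can compute, in $O(1)$ steps, a vector $v\in\Omega$ with $v^TAv\le\alpha^*+\delta$. Consequently $\alpha^*=\min_{v\in\Omega}v^TAv$.*

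*Proof* Let $I(\alpha)=[t_-,t_+]$, and let $\ell_0$ be the affine majorant (2.1) at the midpoint $t_0$. By symmetry assume that its slope is nonnegative. Then
$$\ell_0(t_+)=2\ell_0(t_0)-\ell_0(t_-)\le2\alpha^*-\alpha.$$
The majorant $\ell_+$ at $t_+$ has negative slope, and $\ell_+(t_+)=\alpha$. Some convex combination of $\ell_0$ and $\ell_+$ is therefore a constant not exceeding $2\alpha^*-\alpha\le\alpha^*+\delta$. Lemma 2 gives $v$. The last claim follows since $v^TAv\ge\alpha^*$ on $\Omega$. □

### 2.2 Reformulation of (RQ)

**Proposition 1** *Under Assumption 1, in $O(1)$ steps of order $m=n+2$ one either finds that $f$ is constant on the feasible set, or constructs a normalized pair of order $m$ with the following property. From any bracket of width $\delta$, a $4\delta$-solution of (RQ) can be computed in $O(1)$ steps.*

*Proof* For $y=(z;s;u)\in\mathbb R^n\times\mathbb R\times\mathbb R$ define symmetric matrices $Q_i$ by
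$$y^TQ_iy=z^TA_iz+2s\,b_i^Tz+c_is^2\quad(i=1,2),\qquad y^TQ_3y=\|Lz\|^2-\rho s^2+u^2 .$$
Assumption 1 remains true if $\eta$ is slightly increased, and $Q_3$ is indefinite. Hence $\{\eta:Q_2+\eta Q_3\succ0\}$ is a nonempty bounded interval $(\eta_0-\xi,\eta_0+\xi)$. Set
$$G=(Q_2+\eta_0Q_3)^{-1/2},\qquad B=\xi GQ_3G,\qquad H=GQ_1G.$$
Then $I+tB\succ0$ exactly when $|t|<1$. So the extreme eigenvalues of $B$ are $\pm1$, and we let $u_\pm$ be corresponding unit eigenvectors.

If $x$ is feasible, put $y=(x;1;\sqrt{\rho-\|Lx\|^2})$. Then $\|G^{-1}y\|^2=f_2(x)$, and $v=G^{-1}y/\|G^{-1}y\|$ is a point of $\Omega$ with $v^THv=f(x)$.

Conversely, let $v\in\Omega$ and $Gv=(z;s;u)$. If $s\ne0$, then $z/s$ is feasible and $f(z/s)=v^THv$. If $s=0$, then $Lz=0$, $z^TA_2z=1$ and $z^TA_1z=v^THv$. In that case, for any $\beta>v^THv$, a scalar quadratic inequality yields a multiple $x$ of $z$ with $f(x)\le\beta$; moreover $f(tz)\to v^THv$ as $t\to\infty$. Thus $f^*$ and $\bar f$ are the minimum and maximum of $v^THv$ on $\Omega$.

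Choose $t_0,\alpha_0$ so that $\tilde A=H+t_0B-\alpha_0I$ satisfies $u_\pm^T\tilde Au_\pm=0$, and let $\mu=\|\tilde A\|$. If $\mu=0$, then $f$ is constant. Otherwise set $A=\tilde A/\mu$. By Lemma 3, $f^*=\alpha_0+\mu\alpha^*$.

Lemma 2, applied to $u_\pm$, shows that $[f^*-\alpha_0,\bar f-\alpha_0]$ contains $0$. Next apply it to an eigenvector $v_1$ with $|v_1^T\tilde Av_1|=\mu$ and a suitable one of $u_\pm$, with $\omega=1/(1+|v_1^TBv_1|)\ge\frac12$. The same interval then contains a number of modulus at least $\mu/2$. Hence $\mu\le2(\bar f-f^*)$.

Finally, Lemma 3 and the conversion above give a feasible $x$ with $f(x)\le f^*+2\mu\delta\le f^*+4\delta(\bar f-f^*)$. □

## 3 Selection and deflation

In Sects. 3–5 we work with a normalized pair of order $m$ and write
$$S=A+t^*B-\alpha^*I\succeq0,\qquad \|x\|_S=\sqrt{x^TSx},\qquad c=2^{-13}.$$
The eigenvalues of $S$ are $0=\sigma_1\le\dots\le\sigma_m$, and $\sigma_{m+1}=\infty$. The matrix $S$ is used only in the analysis.

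### 3.1 A median selection rule

One vector on which $S$ is small is enough to locate $\alpha^*$.

**Lemma 4** *Given a unit vector $x$ and $\delta'>0$, there is a test of $O(1)$ steps that either returns a bracket of width $\delta'$ or fails. It does not fail if $x^TSx<\delta'/2$.*

*Proof* Let $\ell(t)=x^T(A+tB)x-\delta'/2$. By Lemma 1 compute the interval $\{t:g(t)>\ell(t)\}$, and fail if it is empty. Otherwise the supremum $\beta$ of $\ell$ on it satisfies $\beta\le\alpha^*$. Return $(\beta-\delta'/2,\delta')$ if $\alpha^*\le\beta+\delta'/2$, and fail otherwise. If $x^TSx<\delta'/2$, the interval contains $t^*$, so $\beta\ge\ell(t^*)\ge\alpha^*-\delta'/2$. □

Such a vector can be found, without knowing $S$, in any subspace on most of which $S$ is small.

**Lemma 5** *Let $\mathcal X$ be a subspace of dimension $k\ge1$, and let $p$ be an integer with $p=0$ or $k\ge5p+3\ge8$. In $O(1)$ steps one can select a unit vector $x\in\mathcal X$ with the following property. If $y^TSy\le e\|y\|^2$ on some subspace of $\mathcal X$ of codimension at most $p$, then $x^TSx\le2e$.*

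*Proof* For $p=0$ any unit vector will do. Otherwise diagonalize the compression of $B$ to $\mathcal X$. Let $U_-$ and $U_+$ collect the eigenvectors of its $2p+1$ smallest and $2p+1$ largest eigenvalues. Let $U_0$ collect the others, of which there are at least $p+1$.

For $j\in\{-,0,+\}$ write $A_j=U_j^TAU_j$, and define $B_j,S_j$ likewise. Let $\omega$ be the difference between the extreme eigenvalues of $B_0$. Then $B_+-B_-\succeq\omega I$.

If $\omega=0$, put $\bar t=0$. If $\omega>0$, the function
$$h(t)=\lambda_{p+1}\big(A_+-A_-+t(B_+-B_-)\big)$$
increases at rate at least $\omega$. Let $\bar t$ be its zero, which is the median generalized eigenvalue of $(A_--A_+,\,B_+-B_-)$.

By hypothesis $\lambda_{p+1}(S_\pm)\le e$. Since $-S_-\preceq S_+-S_-\preceq S_+$ and these matrices have order $2p+1$,
$$-e\le-\lambda_{p+1}(S_-)\le \lambda_{p+1}(S_+-S_-)\le\lambda_{p+1}(S_+)\le e .$$
The middle term is $h(t^*)$. In both cases, therefore, $\omega|\bar t-t^*|\le e$.

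Select $x$ as a minimizer of $x^T(A+\bar tB)x$ over the unit vectors in the range of $U_0$. That range contains a unit vector $y$ with $y^TSy\le e$. Hence
$$x^TSx-y^TSy\le(t^*-\bar t)(x^TBx-y^TBy)\le\omega|\bar t-t^*|\le e.\qquad\square$$

### 3.2 Deflating the large eigenvalues

**Lemma 6** *Let $0<\gamma\le2$, and let a bracket of width at most $\gamma/2$ be given. In $O(\Lambda(\gamma))$ steps one can find $D\in(0,3]$ and a closed interval $J$ such that*
$$t^*\in J,\qquad |J|\le cD,\qquad \pm DB\preceq S+\gamma I.\tag{3.1}$$

*Proof* Compute $[t_-,t_+]=I(\alpha-\gamma/2)\subseteq[-3,3]$. Since $g$ is 1-Lipschitz, the distance $d$ from $t^*$ to the nearer endpoint lies in $[\gamma/2,3]$. A comparison at the midpoint identifies that endpoint, say $t_-$.

A binary search over the exponent $i$, by comparisons at the points $t_-+2^i\gamma/2$, finds $D$ with $D\le d\le2D$. It takes $O(\Lambda(\gamma))$ steps, the needed powers of two being built from repeated squares. Thirteen bisections of $[t_-+D,t_-+2D]$ give $J$. Finally, $g(t^*\pm D)\ge\alpha^*-\gamma$, which is the matrix inequality in (3.1). □

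We call $(k,\gamma,D,J)$ a *frame* if $1\le k\le m$, (3.1) holds, and $\gamma\le\sigma_{k+1}$.

Given a frame, choose $t_0\in J$. Let $W$ consist of orthonormal eigenvectors of $A+t_0B$ for its $m-k$ largest eigenvalues, and let $\mathcal W$ be its range. Define the seminorms
$$\|y\|_*=\sup\{w^Ty:\ w\in\mathcal W,\ \|w\|_S\le1\},\qquad \phi(y)=\|By\|_* .$$
When $k=m$, both seminorms and the matrix $R$ below are zero.

**Lemma 7** *For a frame, all $w\in\mathcal W$ and all $y$:*

(i) $\gamma\|w\|^2\le2\|w\|_S^2$ *and* $\|y\|_*\le\sqrt{2/\gamma}\,\|y\|$.

(ii) $\phi(y)\le\sqrt{3\,y^T(S+\gamma I)y}\,/D$ *and* $\phi(w)\le3\|w\|_S/D$.

(iii) *Let $t\in J$, $0\le\alpha^*-\alpha\le c\gamma$ and $M=A+tB-\alpha I$. Then $\frac12\|w\|_S^2\le w^TMw\le2\|w\|_S^2$, and $R=W(W^TMW)^{-1}W^T$ satisfies*
$$\|Ry\|_S\le2\|y\|_*,\qquad \tfrac12\|y\|_*^2\le y^TRy\le2\|y\|_*^2 .$$

*Proof* By (3.1), the matrix $E=A+t_0B-(\alpha^*-\gamma)I$ lies between $(1-c)(S+\gamma I)$ and $(1+c)(S+\gamma I)$. Thus $\lambda_{k+1}(E)\ge2(1-c)\gamma$, and
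$$w^T(S+\gamma I)w\ge\frac{w^TEw}{1+c}\ge\tfrac32\gamma\|w\|^2.$$
This gives (i), and also $w^T(S+\gamma I)w\le3\|w\|_S^2$. Part (ii) now follows from (1.2) and (3.1).

By (i) and (ii), $|w^T(M-S)w|\le5c\|w\|_S^2$, which is the first claim of (iii). For $w=Ry$ we get $\frac12\|w\|_S^2\le w^TMw=w^Ty\le\|w\|_S\|y\|_*$. Lastly, $y^TRy=\max\{(w^Ty)^2:w\in\mathcal W,\ w^TMw\le1\}$. □

## 4 Convergence analysis of a deflation algorithm

### 4.1 Trials

Fix a frame and $W$, and put $r=\lfloor k/18\rfloor$. Let $(\alpha,\delta)$ be a bracket with $\delta\le c\gamma$. For $t\in J$, take $M,R$ from Lemma 7(iii) and define the $k$-dimensional subspace
$$\mathcal X(t)=\{x:W^TMx=0\}.$$

**Procedure Trial** (target $\delta'<\delta$)

1. Compute the two endpoints of $J\cap I(\alpha)$.
2. For each endpoint $t$, compress $BRB$ to $\mathcal X(t)$. Let $U$ consist of orthonormal eigenvectors for the $2r+1$ largest eigenvalues of this compression. If $U^TBRBU\succ0$, let $\lambda$ be the median generalized eigenvalue of $(U^TBU,\,2U^TBRBU)$, and let $\hat t$ be the projection of $t+\lambda$ onto $J$.
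3. For each of the at most four points $t'$ from items 1 and 2, select $x\in\mathcal X(t')$ by Lemma 5 with $p=3r$, and apply the test of Lemma 4.

The trial *succeeds* if one of the tests returns a bracket, which then replaces the current one. Otherwise the bracket is unchanged. A trial takes $O(1)$ steps. Item 2 is a Newton step for most of the $k$ lowest eigenvalues at once.

For the analysis, let $\sigma=\sigma_{k-r}$, and let $Z$ be spanned by eigenvectors of $S$ for $\sigma_1,\dots,\sigma_{k-r}$. Let $\kappa$ be the $(2r+1)$th largest eigenvalue of the quadratic form $\phi^2$ on $Z$. There are subspaces $Z_\pm\subseteq Z$ with
$$\dim Z_+=2r+1,\quad \phi(z)^2\ge\kappa\|z\|^2\text{ on }Z_+;\qquad \dim Z_-=k-3r,\quad\phi(z)^2\le\kappa\|z\|^2\text{ on }Z_- .$$
Put
$$b=\max\{|z^TBz|:z\in Z,\ \|z\|=1\},\qquad\tau=\kappa D^2,\qquad\nu=b^2/\kappa,$$
with $\nu=0$ if $\kappa=0$. These numbers do not depend on the bracket.

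**Lemma 8** *Suppose that $\sigma\le\delta\le c\gamma$.*

(i) *For $t\in J$, the vector selected from $\mathcal X(t)$ satisfies $x^TSx\le C(\sigma+\kappa(t-t^*)^2+\delta^2/\gamma)$.*

(ii) *Let $t$ be the endpoint of $J\cap I(\alpha)$ nearer to $t^*$, and let $s=t-t^*$. Then*
$$\kappa s^2\le\tau\le6\gamma,\qquad \kappa s^2\le6\delta,\qquad b|s|\le2\delta .$$

(iii) *If moreover $\delta\le\tau$, the point $\hat t$ belonging to this endpoint is defined, and $\kappa(\hat t-t^*)^2\le C(\nu+\delta^2/\tau)$.*

*Proof* (i) Let $s=t-t^*$ and $\zeta=\delta/\sqrt\gamma$. The matrix $P=I-RM$ maps into $\mathcal X(t)$. For a unit $z\in Z$ we have $Mz=sBz+e$, where $e=Sz+(\alpha^*-\alpha)z$. Since $\|e\|\le2\delta$, Lemma 7 gives $\|e\|_*\le3\zeta$, and
$$w:=z-Pz=R(sBz+e),\qquad \|w\|_S\le2|s|\phi(z)+6\zeta.\tag{4.1}$$
Lemma 7(ii) gives $\phi(z)\le\sqrt{6\gamma}/D$. Hence $\|w\|_S\le11c\sqrt\gamma$ and $\|w\|\le16c$, so that
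$$\tfrac12\le\|Pz\|\le\tfrac32.\tag{4.2}$$
In particular, $P$ is injective on $Z$. For a unit $z\in Z_-$, (4.1) yields
$$\|Pz\|_S\le\sqrt\sigma+2|s|\sqrt\kappa+6\zeta.$$
As $PZ_-$ has codimension $3r$ in $\mathcal X(t)$, the claim follows from (4.2) and Lemma 5.

(ii) The first chain follows from $|s|\le D$ and $\phi(z)^2\le6\gamma/D^2$. Both points $t^*\pm s$ lie in $I(\alpha)$, so $\pm sB\preceq S+\delta I$. For a unit $z\in Z$ and $w\in\mathcal W$ we have $z^T(S+\delta I)z\le2\delta$ and $w^T(S+\delta I)w\le3\|w\|_S^2$. By (1.2), $|s|\,|z^TBz|\le2\delta$ and $s^2\phi(z)^2\le6\delta$.

(iii) Now $\kappa>0$ and $\zeta^2\le c\delta\le c\tau$, so $\zeta/D\le\sqrt{c\kappa}$. For a unit $z\in Z$ and $x=Pz$, Lemma 7(ii) and (4.1) give
$$|\phi(x)-\phi(z)|\le\phi(w)\le6c\,\phi(z)+18\sqrt{c\kappa}\le\tfrac14\big(\phi(z)+\sqrt\kappa\big).\tag{4.3}$$
Write $\psi(x)^2=x^TBRBx$, which lies between $\phi(x)^2/2$ and $2\phi(x)^2$. If $z\in Z_+$, then (4.3) gives $\phi(x)\ge\sqrt\kappa/2$, and so $\psi(x)^2\ge\kappa\|x\|^2/18$ by (4.2). Since $\dim PZ_+=2r+1$, the minimax principle shows that the same bound holds on the range $\mathcal U$ of $U$. Thus $\hat t$ is defined.

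The subspace $\mathcal U\cap PZ$ has dimension at least $r+1$. Let $x=Pz$ belong to it, with $z\in Z$ a unit vector, and write $\psi=\psi(x)$. Then $\psi^2\ge\kappa/72$. By (4.3) we get $\phi(z)\le C\psi$, and then (4.1) gives
$$\|w\|_S\le C(|s|\psi+\zeta).$$
From $z=x+w$ and $w=R(sBx+sBw+e)$ we obtain the identity
$$z^TBz=x^TBx+2s\psi^2+2x^TBR(sBw+e)+w^TBw .$$
We bound the last two terms by Lemma 7, using $|s|\le D$ and $\zeta/D\le C\psi$:
$$|x^TBR(sBw+e)|\le\sqrt2\,\psi\,\big(3|s|\|w\|_S/D+3\zeta\big)\le C(s^2\psi^2/D+\zeta\psi),$$
$$|w^TBw|\le3\|w\|_S^2/D\le C(s^2\psi^2/D+\zeta\psi).$$
Dividing the identity by $2\psi^2$ yields
$$\Big|\frac{x^TBx}{2\psi(x)^2}+s\Big|\le\beta:=C\Big(\frac b\kappa+\frac{s^2}D+\frac\zeta{\sqrt\kappa}\Big).$$
This holds on a subspace of dimension at least $r+1$ in the $(2r+1)$-dimensional space $\mathcal U$. The two forms of the minimax principle therefore give $|\lambda+s|\le\beta$ for the median eigenvalue. Since $t^*\in J$, also $|\hat t-t^*|\le\beta$. Finally, by (ii),
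$$\kappa\beta^2\le C\big(\nu+(\kappa s^2)^2/\tau+\delta^2/\gamma\big)\le C(\nu+\delta^2/\tau).\qquad\square$$

The three parts combine as follows. Between $\gamma$ and $\sigma$ there are at most three ranges of widths, and in each range a trial gives quadratic progress.

**Proposition 2** *There is an absolute constant $K\ge1/c$, which we take to be a power of two, with the following property. For each frame and $W$ with $\sigma<\gamma$ there are numbers $\gamma=\theta_0\ge\theta_1\ge\theta_2\ge\theta_3=\sigma$ such that, for $i=1,2,3$, a trial succeeds whenever*
$$\theta_i<\delta\le c\,\theta_{i-1}\quad\text{and}\quad\delta'\ge K\max\{\theta_i,\ \delta^2/\theta_{i-1}\}.$$

*Proof* Take
$$\theta_1=\max\{\sigma,\min\{\tau,\gamma\}\},\qquad\theta_2=\max\{\sigma,\min\{\nu,\tau,\gamma\}\}.$$
By Lemmas 4 and 8(i), it suffices to show that some point $t'$ used in the trial satisfies $\kappa(t'-t^*)^2\le C(\theta_i+\delta^2/\theta_{i-1})$. Let $t,s$ be as in Lemma 8(ii). The hypothesis forces $\theta_i<\theta_{i-1}$.

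- If $i=1$, then $\tau\le\theta_1$. Take $t'=t$ and use $\kappa s^2\le\tau$.
- If $i=2$, then $\theta_1=\min\{\tau,\gamma\}$ and $\nu\le\theta_2$. Take $t'=\hat t$ and use Lemma 8(iii).
- If $i=3$, then $0<\theta_2\le\nu$. Take $t'=t$ and use $\kappa s^2=b^2s^2/\nu\le4\delta^2/\nu$. □

### 4.2 The algorithm and its complexity

The thresholds $\theta_i$ are unknown. The next procedure crosses one range without knowing them. In it, $\delta$ always denotes the current width.

**Procedure Sweep**

1. Bisect the bracket $\log_2(2K)$ times.
2. For $j=0,1,2,\dots$ run a trial with target $2^{-2^j}\delta$, until the first failure, at $j=j_0$.
3. For $j=j_0-1,\dots,0$ run a trial with target $2^{-2^j}\delta$.
4. Bisect the bracket $\log_2(2K)$ times.

**Lemma 9** *In the setting of Proposition 2, if a sweep starts with $\delta\le\theta_{i-1}$ and terminates, then it ends with $\delta\le\theta_i$.*

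*Proof* Suppose not. Then $\delta>\theta_i$ throughout. Before trial $j$ of item 2 we have $\delta\le2^{-2^j}\theta_{i-1}/K$. Widths never increase, so this also holds before trial $j$ of item 3. Hence $K\delta^2/\theta_{i-1}\le2^{-2^j}\delta$ in each trial. By Proposition 2, trial $j$ can fail only if
$$\delta<2^{2^j}K\theta_i.\tag{4.4}$$
So (4.4) holds after trial $j_0$. It then holds after each trial $j$ of item 3, by downward induction: a failure implies it directly, and a success divides the previous bound $2^{2^{j+1}}K\theta_i$ by $2^{2^j}$. Item 4 thus starts with $\delta<2K\theta_i$ and ends with $\delta<\theta_i$, a contradiction. □

**Procedure RQ-Sweep** Start with $k=m$ and the bracket $(-2,2)$. Repeat the following *phase*.

1. Set $\gamma=\delta$, bisect the bracket once, and compute $D,J$ by Lemma 6.
2. Compute $W$ and run three sweeps.
3. Replace $k$ by $k-\lfloor k/18\rfloor-1$.

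**Theorem 1** *Suppose that Assumption 1 holds, and apply Procedure RQ-Sweep to the pair of Proposition 1.*

(i) *For every $\varepsilon\in(0,1]$, an $\varepsilon$-solution of (RQ) is obtained after at most $C\ln(n+2)\Lambda(\varepsilon)$ steps of order $n+2$, where $C$ is an absolute constant.*

(ii) *Unless it finds $\alpha^*$ exactly, the procedure eventually performs only successful trials, and the widths then converge quadratically to zero. The objective values of the recovered points converge R-quadratically to $f^*$.*

*Proof* We claim that each phase starts with $1\le k\le m$ and $\delta\le\sigma_{k+1}$, so that its item 1 produces a frame. This is true for $k=m$. Suppose it holds for a phase that terminates. That phase ends with $\delta\le\sigma_{k-r}$: trivially if $\sigma_{k-r}\ge\gamma$, and otherwise by three applications of Lemma 9. Since $\delta>0=\sigma_1$, we have $k-r\ge2$, and the claim holds for the next phase.

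Each phase multiplies $k$ by less than $17/18$. Hence at most $1+18\ln m$ phases are ever started.

(i) Stop as soon as $\delta\le\varepsilon/4$. Until then each use of Lemma 6 costs $O(\Lambda(\varepsilon))$ steps. Trial $j$ of a sweep is reached only if $\varepsilon/4<\delta\le2\cdot2^{-2^j}$, so each sweep also costs $O(\Lambda(\varepsilon))$ steps. Proposition 1 completes the proof.

(ii) If the procedure is not stopped, its last phase never ends. It must then remain in item 2 of a sweep. There the widths are $\delta_j=2^{1-2^j}\delta_0$, so $\delta_{j+1}=\delta_j^2/(2\delta_0)$. The last claim follows from Proposition 1. □

**Remark 1** An absolute error $\varepsilon$, as used in [3], is obtained with the relative tolerance $\varepsilon/(\bar f-f^*)$. The data then enter the bound only inside the double logarithm.

## 5 Removing the factor $\ln n$

Once $k$ is small, the remaining phases can be replaced by a few problems of order $O(k)$. The projection below is in the spirit of [8]. We need an error bound that does not depend on the gaps among the $k$ lowest eigenvalues.

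Let $(k,\gamma,D,J)$ be a frame with $k<m$ and $|J|\le h\le cD$. For $t\in J$, (3.1) gives $S+(t-t^*)B\succeq-(\gamma h/D)I$, that is,
$$0\le\alpha^*-g(t)\le\gamma h/D\le c\gamma.\tag{5.1}$$
Choose $t_0\in J$ and form $W$ at $t_0$. Let $R$ correspond to $M=A+t_0B-g(t_0)I$, and set
$$\mathcal Q=\mathcal W^\perp+RB\,\mathcal W^\perp+\operatorname{span}\{u_+,u_-\}.$$
The compressions of $A,B$ to $\mathcal Q$ form a normalized pair of order at most $2k+2$. Its smallest eigenvalue function $\hat g$ satisfies $\hat g\ge g$.

**Lemma 10** *Let $0<\varepsilon\le1$, $N=\lceil\log_2(2/\varepsilon)\rceil$ and $h_1=120h^2/D$. Suppose that $\hat g(\tilde t)\ge\max\hat g-\varepsilon/2$, and let $\hat t$ be the projection of $\tilde t$ onto $J$. Then*
$$|\hat t-t^*|\le(N+1)h_1\qquad\text{or}\qquad\max_\pm g(\hat t\pm Nh_1)\ge\alpha^*-\varepsilon .$$

*Proof* Let $t\in J$, $t\neq t^*$, and $M_t=A+tB-g(t)I$. Let $v$ be a unit vector with $M_tv=0$. Write $v=x+w$ with $x\in\mathcal W^\perp$ and $w\in\mathcal W$. Put
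$$E=M-M_t=(t_0-t)B+aI,\qquad a=g(t)-g(t_0),$$
so that $|a|\le\gamma h/D$ by (5.1).

We first bound the projection error. Since $\mathcal W$ is invariant under $M$, we have $Rx=RMx=0$. Hence
$$w=RMv=REv=(t_0-t)RBv+aRw .$$
Lemma 7 gives $\|w\|_S\le2h\phi(v)+4c\|w\|_S$, so $\|w\|_S\le4h\phi(v)$. It also gives $\|REw\|_S\le10h\|w\|_S/D$.

By (3.1), $(1-c)\,v^T(S+\gamma I)v\le g(t)-\alpha^*+\gamma\le\gamma$. Therefore $\phi(v)\le\sqrt{6\gamma}/D$ and $\|w\|\le14c$.

The vector $q=x+REx=x+(t_0-t)RBx$ lies in $\mathcal Q$. It satisfies $\|q\|^2\ge\|x\|^2\ge\frac12$ and $v-q=REw\in\mathcal W$. As $M_tv=0$, Lemma 7(iii) yields
$$\hat g(t)-g(t)\le\frac{q^TM_tq}{\|q\|^2}\le4\|REw\|_S^2\le\frac{6400\,h^4}{D^2}\phi(v)^2.\tag{5.2}$$

Next we bound $\phi(v)$. The matrix $M'=A+t^*B-g(t)I$ is positive semidefinite, and $M'v=(t^*-t)Bv$. By Lemma 7(iii), $y^TM'y\le2\|y\|_S^2$ on $\mathcal W$. The Cauchy–Schwarz inequality for $M'$ gives
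$$(t-t^*)^2\phi(v)^2\le2\,v^TM'v=2(t^*-t)\,v^TBv .$$
Together with (5.2),
$$\hat g(t)-g(t)\le h_1^2\,\frac{|v^TBv|}{|t-t^*|}.\tag{5.3}$$

By symmetry, assume now that $\hat t-t^*>(N+1)h_1$. The concave function $\hat g$ is at least $\alpha^*-\varepsilon/2$ at $t^*$ and at $\tilde t$, hence on $[t^*,\hat t]$. Put $\Delta(t)=\alpha^*-\varepsilon/2-g(t)$. For $t^*+h_1\le t\le\hat t$ we have $v^TBv\le0$, so (5.3) and (2.1) give
$$\Delta(t)\le\hat g(t)-g(t)\le h_1|v^TBv|\le\Delta(t+h_1)-\Delta(t).$$
Thus $\Delta(t)\le\Delta(t+h_1)/2$. Since $\Delta(\hat t)\le1$ by (5.1), we obtain $\Delta(\hat t-Nh_1)\le2^{-N}\le\varepsilon/2$. □

The following procedure returns $t$ with $g(t)\ge\alpha^*-\varepsilon$. It uses an absolute constant $K_1\ge8$, chosen below. We write $\Lambda=\Lambda(\varepsilon)$ and take $N$ from Lemma 10.

**Procedure RQ-Recursive** (tolerance $\varepsilon$)

1. Run RQ-Sweep. If $\delta\le\varepsilon$ is reached, return a point of $I(\alpha)$. Interrupt the run as soon as it produces a frame with $k\le m/(K_1\Lambda)$.
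2. Bisect $J$ by comparisons until $h=|J|$ satisfies $240(N+1)h/D\le\frac12$.
3. Repeat the following round $\lceil\log_2N\rceil$ times.
   - Form $\mathcal Q$, and call the procedure on the compressed pair with tolerance $\varepsilon/2$ to obtain $\tilde t$.
   - Form $\hat t$ and $h_1$ as in Lemma 10, and record the points $\hat t\pm Nh_1$.
   - Intersect $J$ with $[\hat t-(N+1)h_1,\hat t+(N+1)h_1]$, and set $h=2(N+1)h_1$.
4. Record a point of $J$. Return the recorded point with the largest value of $g$.

**Theorem 2** *Under Assumption 1, for every $\varepsilon\in(0,1]$ an $\varepsilon$-solution of (RQ) can be computed with work at most $Cn^3\Lambda(\varepsilon)\ln(2\Lambda(\varepsilon))$, where $C$ is an absolute constant.*

*Proof* We argue by induction on $m$. A recursive call has order at most $2k+2\le4m/(K_1\Lambda)\le m/2$. All rounds are well defined, because $t_0$ stays in the interval of the original frame, where Lemma 7 applies.

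By Lemma 10, either some recorded point has the required accuracy, or $t^*$ stays in $J$ through all rounds. Each round squares the number $240(N+1)h/D$. Since $D\le3$, we end with $h\le2^{-N}\le\varepsilon$. In the second case, therefore, the last recorded point has the required accuracy.

Let $T(m,\varepsilon)$ be the largest work for pairs of order at most $m$. Item 1 starts at most $2+18\ln(K_1\Lambda)$ phases, each of $O(\Lambda)$ steps. Items 2–4 take $O(\Lambda)$ steps and $O(\Lambda)$ recursive calls. Thus, with $C_1$ independent of $K_1$,
$$T(m,\varepsilon)\le C_1m^3\Lambda\ln(K_1\Lambda)+C_1\Lambda\;T\Big(\frac{4m}{K_1\Lambda},\frac\varepsilon2\Big),$$
where the last term is absent if $m<K_1\Lambda$.

We claim that $T(m,\varepsilon)\le2C_1m^3\Lambda\ln(K_1\Lambda)$. Since $\Lambda\ge1$ and $\Lambda(\varepsilon/2)\le2\Lambda$, the induction hypothesis bounds the last term by
$$\frac{512\,C_1}{K_1^3}\;C_1m^3\Lambda\ln(K_1\Lambda).$$
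Choosing $K_1^3\ge512C_1$ proves the claim.

Finally, run the procedure with tolerance $\varepsilon/8$. Its output $t$ gives the bracket $(g(t)-\varepsilon/8,\ \varepsilon/4)$, and Proposition 1 applies. □

**Remark 2** We do not know whether the factor $\ln(2\Lambda)$ can be removed for all $n$. By Theorem 1 it can be replaced by $\ln(n+2)$.

## 6 Lower bounds

We first show that the constants in [3, Theorem 5] cannot be made absolute. The example realizes within (RQ) the nonsmooth behavior studied in [18].

**Example 1** Let $n\ge3$, $L=I$, $\rho=1$, $d_j=(1-1/n)^j$, $a_j=n^{-j}$, and
$$f_1(x)=1+\sum_{j=1}^n(d_ja_j-1)x_j^2,\qquad f_2(x)=1+\sum_{j=1}^n(d_j-1)x_j^2 .$$
Then $\frac14\le f_2\le1$ on the ball, and Assumption 1 holds with $\eta=7/8$. Write $e_0=0$ and let $e_1,\dots,e_n$ be the coordinate vectors. We have $f(\pm e_j)=a_j$, $f^*=n^{-n}$ and $\bar f=1$.

Subproblem (1.1) is linear in $(x_1^2,\dots,x_n^2)$ over a simplex. If $x_i=\pm e_i$ with $i<n$, its objective is nonnegative at $e_0,\dots,e_i$. At $e_{i+l}$, $l\ge1$, it equals
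$$-d_ia_i(1-1/n)^l(1-n^{-l}),$$
which is smallest exactly for $l=1$. Starting from $x_0=0$, the scheme thus produces $x_i=\pm e_i$.

For $\varepsilon=n^{-n}$ it needs $n\ge\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$ iterations, whereas Theorem 1 gives $O(\ln^2n)$ steps.

By continuity, this lower bound persists if $\xi\sum_jx_j$ is added to $f_1$ for a small $\xi>0$. Stationarity then forces the diagonal, positive semidefinite Hessian of the Lagrangian to be nonsingular. So all hypotheses of [3, Theorem 5] hold for the perturbed instance.

We next show that the dependence on $\varepsilon$ in Theorem 1 is optimal for $n=2$. An analogous bound for polynomial roots appears in [14].

An *algebraic method* starts from the data and a fixed finite set of rational constants. Each of its operations is either an arithmetic operation or the extraction of a root of a nonzero polynomial of degree at most four, with previously computed coefficients. It may branch arbitrarily, also on $\varepsilon$, but $\varepsilon$ is not an operand.

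A step of order four amounts to $O(1)$ such operations, with eigenvectors found by elimination and orthonormalization. Hence RQ-Sweep is an algebraic method when $n=2$.

**Theorem 3** *The instance*
$$\min\Big\{\frac{(1+x_1)(1-x_1-x_2)}{1+x_1+x_1^2}:\ x_1^2+x_2^2\le1\Big\}$$
*satisfies Assumption 1. Every algebraic method needs at least $(\ln\ln\varepsilon^{-1})/\ln24-C'$ operations to produce an $\varepsilon$-solution of it, where $C'$ depends only on the method.*

*Proof* Assumption 1 holds with $\eta=1/4$. The Hessian of $f_1-f^*f_2$ has a zero diagonal entry and a nonzero off-diagonal entry. It is therefore indefinite, and every minimizer lies on the circle.

For $x=(1-u^2,\,2u)/(1+u^2)$ we have
$$f(x)=\frac{4(u^2-u)}{u^4+3}.$$
The minimum is negative while $f(-1,0)=0$, so it is attained at a critical point $u^*$ of this function. Thus $u^*$ is a root of $2u^5-3u^4-6u+3$, which is irreducible by Eisenstein's criterion at 3.

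The number $f^*\in\mathbb Q(u^*)$ is irrational, since otherwise $u^*$ would satisfy a rational equation of degree at most four. Hence $f^*$ has degree 5.

We use three standard facts on the absolute logarithmic height $\operatorname{ht}$; see [4, Chap. 1].

- A sum, difference, product or quotient of $a$ and $a'$ has height at most $\operatorname{ht}(a)+\operatorname{ht}(a')+\ln2$.
- A root of a nonzero polynomial has height at most $\ln2$ plus the sum of the heights of the coefficients.
- A nonzero algebraic number $a$ of degree $d$ satisfies $\ln|a|\ge-d\operatorname{ht}(a)$.

After $T$ operations, all computed numbers have height at most $C_2\,6^T$, where $C_2$ depends on the method. They lie in a field whose degree is at most $4^T$ and is not divisible by 5.

For the output $x$, the number $f(x)-f^*$ is therefore nonzero. Its degree is at most $5\cdot4^T$ and its height is at most $C_3\,6^T$. It follows that $f(x)-f^*\ge\exp(-5C_3\,24^T)$, which proves the claim. □
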